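# A Variance-Adaptive Parameter-Free Algorithm for Misspecified Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the misspecified linear contextual bandit (MLCB) problem, a learner picks one of $K$ arms in each of $T$ rounds. The expected rewards lie within $\varepsilon$ of a linear function of $d$-dimensional features. Takemura et al. (2021) obtained $\tilde O(\sqrt{dT\log K}+\varepsilon\sqrt d\,T)$ regret without knowing $\varepsilon$, but their bound charges every round the worst-case noise level. We give a polynomial-time algorithm whose regret is, with high probability,
$$\tilde O\big(\sqrt{d\Lambda\log K}+d\log K\big)+O\big(\varepsilon\sqrt{\min\{d,K\}}\,T\big),$$
where $\Lambda$ is the total reward variance of the chosen arms. The algorithm knows neither $\varepsilon$ nor any variance, and the last term has no logarithmic factor. Even for $\varepsilon=0$, the leading term improves by a factor $\sqrt{d/\log K}$ on the best bound we know of for unknown variances. The leading term is optimal up to logarithms. The coefficient of $\varepsilon T$ is optimal up to an absolute constant when $K$ is polynomial in $d$ and exceeds $d$ by a polylogarithmic factor.

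## 1 INTRODUCTION

A linear contextual bandit (LCB) presents the learner with $K$ feature vectors in $\mathbb R^d$ in each round. The learner selects one and sees only its noisy reward, whose mean is a fixed linear function of the features. The regret is the expected reward lost over $T$ rounds relative to the best arm of each round. When the features are fixed in advance, SupLinUCB attains regret of order $\sqrt{dT}$ up to logarithms (Auer, 2002; Chu et al., 2011).

The MLCB problem lets every mean deviate from the linear model by up to $\varepsilon$. Since $\varepsilon$ is rarely available, one wants algorithms that do not use it. Takemura et al. (2021) showed that SupLinUCB with rescaled thresholds is such an algorithm, with regret $\tilde O(R\sqrt{dT\log K}+\varepsilon\sqrt d\,T+d)$ under $R$-sub-Gaussian noise.

Their algorithm still takes the noise level $R$ as input and pays for it in every round. In applications, the variance differs between users and items, is unknown, and is often far below the worst case. A separate line of work therefore replaces $R^2T$ by the total variance $\Lambda$ of the chosen arms. Those results assume $\varepsilon=0$, and they lose the $\sqrt d$ dependence that distinguishes SupLinUCB.

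Table 1 compares the two lines of work. Throughout,
$$\ell=\min\{\log K,d\},\qquad \kappa=\min\{K,d\},$$
and $\tilde O(\cdot)$ hides polylogarithmic factors in $d$, $T$, $1/\delta$ and the norm bounds, but not in $K$.

**Table 1: Regret Bounds for Rewards of Constant Scale**

| Reference | Regret | $\varepsilon$ | Variances |
|---|---|---|---|
| Lattimore et al. (2020) | $\tilde O(d\sqrt T+\varepsilon\sqrt d\,T)$ | known | not exploited |
| Foster and Rakhlin (2020) | $\tilde O(\sqrt{dKT}+\varepsilon\sqrt K\,T)$ | known | not exploited |
| Foster et al. (2020), in expectation | $\tilde O(d\sqrt T)+O(\varepsilon\sqrt d\,T)$ | unknown | not exploited |
| Takemura et al. (2021) | $\tilde O(\sqrt{d\ell T}+\varepsilon\sqrt d\,T)$ | unknown | not exploited |
| Zhao et al. (2023) | $\tilde O(d\sqrt\Lambda+d)$ | zero | unknown |
| Jia et al. (2024) | $\tilde O(\sqrt{dK\Lambda}+d^2)$ | zero | revealed |
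| **This work** | $\tilde O(\sqrt{d\ell\Lambda}+d\ell)+O(\varepsilon\sqrt\kappa\,T)$ | unknown | unknown |

Our main result (Theorem 1) improves both main terms of the theorem of Takemura et al. In the first, $T$ becomes the unknown total variance $\Lambda$. In the second, the coefficient of $\varepsilon T$ drops from order $\sqrt d\log^{3/2}T$ to $O(\sqrt\kappa)$. For example, take $K=d$ arms, $\varepsilon=0$, and Bernoulli rewards with means at most $1/d$. Every earlier entry of Table 1 is then at least of order $\sqrt{dT}$, while ours is $\tilde O(\sqrt T+d)$.

We keep the stages of SupLinUCB and add three ingredients.

1. Each stage estimates the covariance matrix of its own estimator and explores the arms whose predictions are too noisy. A trace potential bounds the number of these explorations, which saves the factor $\sqrt d$.
2. A fair coin sends each observation either to the mean estimate or to the covariance estimate. Exploration can then depend on observed rewards while the noise in the mean estimate stays independent of the design.
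3. Each stage occasionally audits arms that it already believes to be well estimated. The audits limit the number of rounds in which misspecification can mislead it.

## 2 RELATED WORK

For changing arm sets, Lattimore et al. (2020) and Foster and Rakhlin (2020) handled a known $\varepsilon$. Foster et al. (2020), Pacchiano et al. (2020) and Takemura et al. (2021) adapted to an unknown one. The coefficients $\sqrt K$ and $\sqrt d$ without logarithms already occur in the regression-based bounds of Foster and Rakhlin (2020) and Foster et al. (2020), but with leading terms $\sqrt{dKT}$ and $d\sqrt T$. Our analysis of the audits borrows their idea of controlling bias through squared prediction errors on the played arms. Foster et al. (2020) also allow a root-mean-square version of $\varepsilon$, which we do not treat. Later work considers i.i.d. contexts (Hanna et al., 2023), gap-dependent bounds (Zhang et al., 2023) and corruptions (Liu et al., 2024).

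Adaptation to unknown variances in the LCB problem was achieved by Zhang et al. (2021) and sharpened by Kim et al. (2022). The closest work to ours is the SAVE algorithm of Zhao et al. (2023). It combines stages with weights that cap the leverage of each sample, a device also used by He et al. (2022), and we use the same weights. Jia et al. (2024) study general function classes. Their entry in Table 1 is the linear case of their bound for variances announced before each round. To our knowledge, the rate $\sqrt{d\Lambda\log K}$ was not previously available for unknown variances, even when $\varepsilon=0$.

SAVE permits features chosen adaptively, whereas we require them to be fixed in advance. This restriction is necessary for our rate. Jin (2026) shows that adaptive features force $\Omega(K^{1/4}\sqrt{dT})$ regret for $2\le K\le d$ and $T\ge d^2$.

## 3 PROBLEM SETTING

Let $K,T\ge2$ and $[K]=\{1,\dots,K\}$. In round $t$, the learner sees $\{x_t(i)\}_{i\in[K]}\subseteq\mathbb R^d$, selects $i_t\in[K]$, and receives $r_t(i_t)$. Write $\mu_t(i)$ and $\sigma_t^2(i)$ for the mean and variance of $r_t(i)$.

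**Assumption 1 (oblivious environment).** The features and the laws of the reward vectors $r_t=(r_t(i))_{i\in[K]}$ are fixed in advance. The vectors $r_1,\dots,r_T$ are independent and take values in $[-1,1]^K$.

**Assumption 2 (misspecified linear model).** There are $\theta\in\mathbb R^d$ and $\varepsilon\ge0$ such that $\mu_t(i)=\theta^\top x_t(i)+\varepsilon_t(i)$ with $|\varepsilon_t(i)|\le\varepsilon$ for all $t$ and $i$. Moreover, $\|x_t(i)\|_2\le L$ and $\|\theta\|_2\le M$ for known $L,M>0$.

Takemura et al. (2021) state their noise condition in conditional form. The fixed-design argument behind SupLinUCB uses independence across rounds, so we assume it explicitly. Corollary 1 replaces boundedness by sub-Gaussian noise. The constants $L$ and $M$ affect our bound only through a logarithm.

With $i_t^*\in\arg\max_i\mu_t(i)$, the regret and the total variance are
$$R(T)=\sum_{t\in[T]}\big(\mu_t(i_t^*)-\mu_t(i_t)\big),\qquad \Lambda=\sum_{t\in[T]}\sigma_t^2(i_t).$$
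Only the chosen arms contribute to $\Lambda$. We abbreviate $x_t=x_t(i_t)$ and $\eta_t=r_t(i_t)-\mu_t(i_t)$, and write $\|x\|_A=\sqrt{x^\top Ax}$ for $A\succeq0$.

## 4 PROPOSED ALGORITHM

Given $\delta\in(0,1)$, set
$$S=\lceil\log_2T\rceil,\qquad \gamma_s=2^{-s},\qquad \lambda=(12MT)^{-2},$$
$$D=\Big\lceil d\log\Big(1+\frac{TL^2}{d\lambda}\Big)\Big\rceil,\qquad \iota=\Big\lceil\min\{\log K,7d\}+8\log\frac{2dT}{\delta}\Big\rceil .$$

Each round moves through stages $s=1,\dots,S$ with a shrinking set of arms $I_{t,s}$. Stage $s$ aims at accuracy $\gamma_s$. It stores a budget $N_s$, a counter $n_s$, and two disjoint sets of past rounds: $\Psi_s$ for means and $\Psi_s'$ for variances. The budget determines a leverage cap and an audit probability,
$$u_s=4D/N_s,\qquad p_s=\min\{1,SN_s/T\}.$$

A stored round $\tau$ has a weight $w_\tau\in(0,1]$ and a weighted feature $z_\tau=w_\tau x_\tau$. A round in $\Psi_s'$ also has a squared residual $v_\tau\in[0,4]$. From these data the stage forms
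$$V_s=\lambda I+\sum_{\tau\in\Psi_s}z_\tau z_\tau^\top,\qquad \hat\theta_s=V_s^{-1}\sum_{\tau\in\Psi_s}w_\tau r_\tau(i_\tau)z_\tau,$$
$$\hat\Sigma_s=\sum_{\tau\in\Psi'_s}v_\tau z_\tau z_\tau^\top,\qquad \bar\theta_s=\Big(\lambda I+\sum_{\tau\in\Psi_s'}x_\tau x_\tau^\top\Big)^{-1}\sum_{\tau\in\Psi_s'}r_\tau(i_\tau)x_\tau .$$
The estimate $\bar\theta_s$ serves only to compute residuals. An arm with feature $x$ is *uncertain* at stage $s$ if
$$\|x\|^2_{V_s^{-1}}>u_s\qquad\text{or}\qquad \|V_s^{-1}x\|^2_{\hat\Sigma_s}>\frac{\gamma_s^2}{16\iota}. \tag{1}$$
The second quantity is a sandwich estimate of the variance of $\hat\theta_s^\top x$ (White, 1980), computed from held-out samples.

A *design* on $I_{t,s}$ is a distribution $\pi$ such that
$$\max_{i\in I_{t,s}}(a^\top x_t(i))^2\le2\kappa\sum_{i\in I_{t,s}}\pi(i)(a^\top x_t(i))^2\quad\text{for all }a\in\mathbb R^d. \tag{2}$$
The features in $I_{t,s}$ span at most $\kappa$ dimensions. Hence the theorem of Kiefer and Wolfowitz (1960) gives such a $\pi$, even with $\kappa$ in place of $2\kappa$. With the factor 2, it can be computed deterministically in polynomial time (Lattimore and Szepesvári, 2020, Chapter 21).

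---

**Algorithm 1** Variance-adaptive SupLinUCB with audits

**Input:** $T,\delta,L,M$.

1. For each $s\in[S]$, set $N_s\leftarrow64\iota D2^s$, $n_s\leftarrow0$ and $\Psi_s,\Psi_s'\leftarrow\emptyset$.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;Observe the features and set $I_{t,1}\leftarrow[K]$.
4. &emsp;**for** $s=1,\dots,S$, until the round stops, **do**
5. &emsp;&emsp;**if** $I_{t,s}$ has an uncertain arm, let $i_t$ be the first one and stop (a *forced* round).
6. &emsp;&emsp;**else**, with probability $p_s$, draw $i_t$ from a design on $I_{t,s}$ and stop (an *audit*).
7. &emsp;&emsp;**if** not stopped, set $I_{t,s+1}\leftarrow\{i\in I_{t,s}:\hat\theta_s^\top x_t(i)\ge\max_{j\in I_{t,s}}\hat\theta_s^\top x_t(j)-4\gamma_s\}$.
8. &emsp;**if** the round never stopped, let $i_t$ be the first arm of $I_{t,S+1}$.
9. &emsp;Play $i_t$ and observe $r_t(i_t)$.
10. &emsp;**if** the round stopped at stage $s$ **then**
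11. &emsp;&emsp;Set $w_t\leftarrow\min\{1,\sqrt{u_s}/\|x_t\|_{V_s^{-1}}\}$ and $z_t\leftarrow w_tx_t$. Toss a fair coin.
12. &emsp;&emsp;On heads, add $t$ to $\Psi_s$, and increase $n_s$ by one if the round was forced.
13. &emsp;&emsp;On tails, set $v_t\leftarrow(r_t(i_t)-\mathrm{clip}_{[-1,1]}(\bar\theta_s^\top x_t))^2$ and then add $t$ to $\Psi_s'$.
14. &emsp;&emsp;**if** $n_s=N_s$, set $N_s\leftarrow2N_s$, $n_s\leftarrow0$ and $\Psi_s,\Psi_s'\leftarrow\emptyset$.

---

In line 11, we take $w_t=1$ if $x_t=0$. Each round takes time polynomial in $d$, $K$ and $\log T$.

The main departure from SupLinUCB and SAVE is the second test in (1). Their confidence widths are scalar multiples of $\|x\|_{V_s^{-1}}$, so the scalar must cover the noisiest direction. That direction may carry $d$ times the average variance. Our width depends on the direction of $x$, and additional samples are taken only where they are needed.

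## 5 REGRET ANALYSIS

Let $H=S^3\iota D=\tilde O(d\ell)$.

**Theorem 1.** There is an absolute constant $C$ such that, under Assumptions 1 and 2, Algorithm 1 satisfies
$$R(T)\le C\big(\sqrt{H\Lambda}+H\big)+604\,\varepsilon\sqrt\kappa\,T$$
with probability at least $1-\delta$.

The algorithm does not use $(\theta,\varepsilon)$, so the theorem applies to the pair with the smallest $\varepsilon$. We have not optimized the constants. The following consequences are proved in the appendix.

**Corollary 1.** Replace the boundedness in Assumption 1 by the conditions that $|\mu_t(i)|\le B$ and that $r_t(i)-\mu_t(i)$ is $R$-sub-Gaussian, for known $B,R>0$. Run on clipped and rescaled rewards, Algorithm 1 satisfies, with probability at least $1-\delta$,
$$R(T)\le\tilde O\big(\sqrt{d\ell\Lambda}+(B+R)d\ell\big)+604\,\varepsilon\sqrt\kappa\,T .$$

Here $\Lambda\le R^2T$, $R(T)\le2BT$ and $\min\{T,d\ell\}\le\sqrt{d\ell T}$. For constant $B$ and $R$, Corollary 1 therefore implies both the main bound of Takemura et al. (2021) and its $K$-free variant. When $R\ll B$, our additive term exceeds their $Bd$ by the factor $\ell$. Also, their $B$ bounds differences of means rather than the means themselves.

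**Corollary 2.** Suppose that rewards lie in $[0,1]$, and let $\Lambda^*=\sum_t\mu_t(i_t^*)(1-\mu_t(i_t^*))$. With probability at least $1-\delta$,
$$R(T)\le\tilde O\big(\sqrt{d\ell\Lambda^*}+d\ell\big)+O\big(\varepsilon\sqrt\kappa\,T\big).$$

We now set up the proof of Theorem 1. Since $R(T)\le2T$, we may assume $\varepsilon\le1$.

The resets in line 14 divide each stage into *epochs*. In the $k$-th epoch of stage $s$, the budget is the deterministic number $N=64\iota D2^{s+k-1}$. An epoch with $N>T$ cannot end, so each stage has at most $S$ epochs. When the stage is clear, we drop the index $s$. Unless stated otherwise, variables take their values at the start of the round under discussion. Within an epoch, $V$ is nondecreasing, and
$$u\le\frac{\gamma}{16\iota},\qquad \|z_\tau\|^2_{V^{-1}}\le u\ \text{ from round $\tau$ onward},\qquad \log\det(V/\lambda)\le D. \tag{3}$$
The last bound is the AM–GM inequality for the eigenvalues of $V$. For union bounds, we use $S\le T$ and $e^{-\iota}\le\delta/(256\,dT^8)$.

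Define
$$\xi=\sum_{\tau\in\Psi}w_\tau\eta_\tau z_\tau,\qquad \zeta=V^{-1}\sum_{\tau\in\Psi}w_\tau\varepsilon_\tau(i_\tau)z_\tau,\qquad \Sigma=\sum_{\tau\in\Psi}\sigma_\tau^2(i_\tau)z_\tau z_\tau^\top .$$
The estimation error splits into noise, regularization and misspecification:
$$\hat\theta-\theta=V^{-1}\xi-\lambda V^{-1}\theta+\zeta. \tag{4}$$

A round is *open* at stage $s$ if it reaches that stage and is not forced there. It *passes* the stage if it is open and not audited. It is *distorted* at stage $s$ if it is open and $\max_{i\in I_{t,s}}|\zeta^\top x_t(i)|>\gamma_s$.

Let $s_t$ be the first stage at which round $t$ stops or is distorted, and let $s_t=S+1$ if there is none. We write
$$R(T)=2\varepsilon T+R^{explore}(T)+R^{bias}(T)+R^{confident}(T). \tag{5}$$
The last three terms sum $\mu_t(i_t^*)-\mu_t(i_t)-2\varepsilon$ over, respectively,

- the rounds that stop at stage $s_t$;
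- the rounds that pass stage $s_t\le S$, and hence are distorted there;
- the rounds with $s_t=S+1$.

Section 5.1 shows that each summand is at most $16\gamma_{s_t}$. The remaining sections count the rounds of each kind. Takemura et al. add a worst-case bias at every stage that a round passes. We charge a round only at its first distorted stage and show that distortion is rare at coarse stages. This removes the logarithms from the second term.

We use two standard facts.

**Fact 1.** Let $(\mathcal F_t)$ be a filtration, let $Y_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable, and put $\bar Y_t=\mathbb E[Y_t\mid\mathcal F_t]$. Each of the inequalities
$$\sum_{t\le T}Y_t\le2\sum_{t\le T}\bar Y_t+\iota,\qquad \sum_{t\le T}\bar Y_t\le2\sum_{t\le T}Y_t+2\iota$$
fails with probability at most $e^{-\iota}$.

Indeed, convexity gives $\mathbb E[e^{Y_t}\mid\mathcal F_t]\le e^{2\bar Y_t}$ and $\mathbb E[e^{-Y_t}\mid\mathcal F_t]\le e^{-\bar Y_t/2}$. Markov's inequality applies to the two resulting supermartingales.

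**Fact 2** (Zhdanov and Kalnishkan, 2013)**.** For $a_j\in\mathbb R^d$ and $y_j\in\mathbb R$, let $G_j=\lambda I+\sum_{l<j}a_la_l^\top$ and $\phi_j=G_j^{-1}\sum_{l<j}y_la_l$. Then
$$\sum_{j\le n}\frac{(y_j-\phi_j^\top a_j)^2}{1+\|a_j\|^2_{G_j^{-1}}}=\min_\phi\Big\{\lambda\|\phi\|_2^2+\sum_{j\le n}(y_j-\phi^\top a_j)^2\Big\}.$$

To see this, note that the objective with $j-1$ samples equals its minimum plus $\|\phi-\phi_j\|^2_{G_j}$. Adding the $j$-th sample therefore raises the minimum by the $j$-th summand on the left.

### 5.1 Regret in a Single Round

We first control the noise in terms of the true covariance $\Sigma$. The argument extends the conditional independence argument of Auer (2002) to exploration that depends on rewards.

**Lemma 1.** With probability at least $1-\delta/2$, for every round $t$, stage $s$ and feature $x=x_t(i)$,
$$|x^\top V^{-1}\xi|\le\sqrt{2\iota}\,\|V^{-1}x\|_\Sigma+\tfrac43\iota\sqrt u\,\|x\|_{V^{-1}} .$$

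*Proof.* Draw the learner's randomness in advance: one fair coin per round, and two uniform variables per pair $(t,s)$ to drive line 6. Let $\mathcal G_1$ be generated by this randomness and by the reward vectors of all rounds whose coin is tails. Let $\mathcal G_{s+1}$ be generated by $\mathcal G_s$ and the reward vectors of the rounds that stop at stage $s$.

We claim that the following are $\mathcal G_s$-measurable:

(a) the set of rounds that reach stage $s$, together with their sets $I_{t,s}$;

(b) the set of rounds that stop at stage $s$, their arms and weights, and the entire trajectory of $N_s,n_s,\Psi_s,\Psi_s',V_s,\hat\Sigma_s$.

Statement (a) is trivial for $s=1$. Suppose it holds for $s$. The only variable of stage $s$ computed from the reward of a heads round is $\hat\theta_s$. It is read only in line 7, after the decision not to stop at stage $s$, so it never affects the variables in (b). Induction on $t$ gives (b). Given $\mathcal G_{s+1}$, the trajectory of $\hat\theta_s$ is determined as well, which gives (a) for $s+1$.

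Each step of this construction thus reveals reward vectors on an index set determined by previously revealed information. Conditionally on $\mathcal G_s$, the unrevealed vectors are therefore still independent and keep their original laws. The rounds in $\Psi_s$ are among the unrevealed ones.

Fix $(t,s)$ and condition on $\mathcal G_s$. For fixed $a\in\mathbb R^d$, the variables $w_\tau\eta_\tau a^\top z_\tau$, $\tau\in\Psi$, are independent and centered. Their variances sum to at most $\|a\|_\Sigma^2$. By (3), their absolute values are at most $2\sqrt u\|a\|_V$. Bernstein's inequality gives, for $y>0$,
$$\mathbb P\big(|a^\top\xi|>h_y(a)\mid\mathcal G_s\big)\le2e^{-y},\qquad h_y(a)=\sqrt{2y}\,\|a\|_\Sigma+\tfrac43y\sqrt u\,\|a\|_V .$$

If $\log K\le7d$, apply this with $y=\iota$ to the $K$ vectors $a=V^{-1}x_t(i)$.

Otherwise, apply it with $y=\iota/4$ to a $1/2$-net of the unit ball of the norm $h_{\iota/4}$, of size at most $5^d\le e^{7d/4}$. If $|a^\top\xi|\le1$ on the net, then $|a^\top\xi|\le2$ on the ball. Hence $|a^\top\xi|\le2h_{\iota/4}(a)\le h_\iota(a)$ for all $a$.

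In both cases, the failure probability is at most $2(\delta/(2dT))^2\le\delta/(2T^2)$. A union bound over $(t,s)$ finishes the proof. □

Next we show that $\hat\Sigma$ dominates $\Sigma$ up to a small multiple of $V$. A net argument would cost a factor $d$ here, so we use the trace-exponential method of Ahlswede and Winter (2002). One extra step is needed because the normalizing matrix is random and changes over time. The same issue arises in online spectral sparsification (Cohen et al., 2016, and subsequent work on adaptive streams), and we claim no novelty for handling it.

**Lemma 2.** With probability at least $1-\delta/4$, in every round and stage,
$$\Sigma\preceq2\hat\Sigma+8\iota uV .$$

*Proof.* Fix a stage and an epoch index. Let $V^{(t)}$ and $A^{(t)}$ be the values of $V$ and $(\Sigma-2\hat\Sigma)/(8u)$ for this epoch at the start of round $t$. They equal $\lambda I$ and $0$ before the epoch begins, and we freeze them at their final values when it ends. Put
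$$X_t=(V^{(t)})^{-1/2}A^{(t)}(V^{(t)})^{-1/2},\qquad X_t'=(V^{(t)})^{-1/2}A^{(t+1)}(V^{(t)})^{-1/2}.$$
Let $\mathbb E_t$ condition on everything up to the choice of $i_t$, but not on the coin or reward of round $t$.

If round $t$ does not stop in this epoch, then $X_t'=X_t$. Otherwise $X_t'=X_t+g\,yy^\top$, where $y=(V^{(t)})^{-1/2}z_t/\sqrt u$ has norm at most 1. Writing $\sigma^2=\sigma_t^2(i_t)\le1$, we have $g=\sigma^2/8$ on heads and $g=-v_t/4$ on tails.

The prediction in line 13 is fixed before the reward is drawn, so the conditional mean of $v_t$ is at least $\sigma^2$. By convexity,
$$\mathbb E_te^g\le\tfrac12\big(1+(e^{1/8}-1)\sigma^2\big)+\tfrac12\big(1-(1-e^{-1})\sigma^2/4\big)\le1 .$$
Jensen's inequality gives $\mathbb E_te^{g\|y\|_2^2}\le1$, and hence $\mathbb E_te^{g\,yy^\top}\preceq I$. The Golden–Thompson inequality, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$, now yields
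$$\mathbb E_t\operatorname{tr}e^{X_t'}\le\operatorname{tr}e^{X_t}.$$

It remains to change the normalization. By the Courant–Fischer theorem, the $j$-th largest eigenvalue of $X_{t+1}$ is
$$\max_{\dim U=j}\ \min_{a\in U\setminus\{0\}}\frac{a^\top A^{(t+1)}a}{a^\top V^{(t+1)}a}.$$
If this value is positive, replacing $V^{(t+1)}$ by $V^{(t)}\preceq V^{(t+1)}$ cannot decrease it. So each eigenvalue of $X_{t+1}$ is either nonpositive or at most the corresponding eigenvalue of $X_t'$. Consequently $\operatorname{tr}e^{X_{t+1}}\le\operatorname{tr}e^{X_t'}+d$ on every sample path.

Since $X_1=0$, we obtain $\mathbb E\operatorname{tr}e^{X_t}\le dt$. By Markov's inequality, $X_t\preceq\iota I$ fails with probability at most $dTe^{-\iota}$. A union bound over $T$ rounds and at most $S^2$ epochs proves the lemma. □

**Lemma 3.** On the events of Lemmas 1 and 2, every round satisfies
$$\mu_t(i_t^*)-\mu_t(i_t)\le16\gamma_{s_t}+2\varepsilon .$$

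*Proof.* For $s_t=1$, the left side is at most $2$ and the claim is immediate. Otherwise, let $s<s_t$ and $x=x_t(i)$ with $i\in I_{t,s}$. The round is open at stage $s$, so neither inequality in (1) holds. Lemma 2 gives
$$\|V^{-1}x\|_\Sigma^2\le\frac{\gamma^2}{8\iota}+8\iota u^2 .$$
By Lemma 1 and (3),
$$|x^\top V^{-1}\xi|\le\frac\gamma2+4\iota u+\frac43\iota u\le\frac{5\gamma}6 .$$
Also, $\lambda|x^\top V^{-1}\theta|\le\sqrt{\lambda u}\,M\le1/(12T)\le\gamma/6$. The round is not distorted at stage $s$, so (4) gives $|(\hat\theta_s-\theta)^\top x|\le2\gamma_s$.

Let $i^\circ$ maximize $\theta^\top x_t(i)$ over $[K]$. By the bound just proved and the threshold in line 7, $i^\circ$ survives every stage $s<s_t$. Moreover, every $i\in I_{t,s+1}$ satisfies $\theta^\top(x_t(i^\circ)-x_t(i))\le8\gamma_s$. Since $i_t\in I_{t,s_t}$,
$$\mu_t(i_t^*)-\mu_t(i_t)\le\theta^\top(x_t(i^\circ)-x_t(i_t))+2\varepsilon\le8\gamma_{s_t-1}+2\varepsilon .\qquad\square$$

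### 5.2 Bound of $R^{explore}(T)$

The key step is that a budget doubles only after the stage has seen a large total squared residual.

**Lemma 4.** Suppose an epoch ends with a reset. Let $\Psi'$ be its final variance set and $Q=\sum_{\tau\in\Psi'}v_\tau$. Then
$$\gamma N\le16\sqrt{\iota DQ}\qquad\text{and}\qquad Q\le9D+4\sum_{\tau\in\Psi'}(\eta_\tau^2+\varepsilon^2).$$

*Proof.* Exactly $N$ forced rounds were added to $\Psi$. Each one with $\|x_t\|^2_{V^{-1}}>u$ has $\|z_t\|^2_{V^{-1}}=u$, so it multiplies $\det V$ by $1+u\ge e^{u/2}$. By (3), there are at most $2D/u=N/2$ of these. The others, at least $N/2$ in number, have $z_t=x_t$ and satisfy the second inequality in (1).

Consider the potential
$$\Phi=\operatorname{tr}(V^{-1}\hat\Sigma)\ge0,$$
which is zero when the epoch begins. Adding $t$ to $\Psi'$ increases $\Phi$ by $v_t\|z_t\|^2_{V^{-1}}\le uv_t$. By the Sherman–Morrison formula, adding $t$ to $\Psi$ decreases $\Phi$ by
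$$\frac{\|V^{-1}z_t\|^2_{\hat\Sigma}}{1+\|z_t\|^2_{V^{-1}}}\ge0 .$$
For the rounds just identified, this decrease is at least $\gamma^2/(32\iota)$. The total decrease cannot exceed the total increase, so
$$\frac N2\cdot\frac{\gamma^2}{32\iota}\le uQ=\frac{4DQ}N .$$
This is the first claim.

For the second, apply Fact 2 to the pairs $(x_\tau,r_\tau(i_\tau))$, $\tau\in\Psi'$. A round with $\|x_\tau\|^2_{G_\tau^{-1}}>1$ at least doubles the determinant of the Gram matrix. There are thus at most $D/\log2\le2D$ such rounds, and each has $v_\tau\le4$. For any other round, $v_\tau$ is at most twice its summand in Fact 2, because clipping cannot increase the residual. Taking $\phi=\theta$ gives
$$Q\le8D+2\lambda M^2+2\sum_{\tau\in\Psi'}\big(\eta_\tau+\varepsilon_\tau(i_\tau)\big)^2 .$$
Since $2\lambda M^2\le1\le D$, the claim follows. □

**Lemma 5.** With probability at least $1-\delta/8$, the following hold.

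(i) Every epoch has at most $5N$ forced rounds.

(ii) Every epoch has at most $2pm+\iota$ audits, where $m$ is its number of open rounds.

(iii) $\sum_t\eta_t^2\le2\Lambda+4\iota$.

*Proof.* Each statement follows from Fact 1. For (i), a forced round enters $\Psi$ with conditional probability $1/2$, and at most $N$ do so. The number of forced rounds is therefore at most $4N+4\iota\le5N$. For (ii), an open round is audited with conditional probability $p$. For (iii), take $Y_t=\eta_t^2/4$. The total failure probability is at most $(2S^2+1)e^{-\iota}\le\delta/8$. □

Assume the events of Lemmas 1, 2 and 5. Since $pm\le SN$, at most $5N+2SN+\iota\le8SN$ rounds stop in an epoch. Let $\bar N_s$ be the last budget of stage $s$. The budgets double, so at most $16S\bar N_s$ rounds stop at that stage.

Let $Q_s$ be the value of $Q$ in the last completed epoch of stage $s$, or zero if there is none. The initial budget and Lemma 4 give
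$$\gamma_s\bar N_s\le64\iota D+32\sqrt{\iota DQ_s}.$$
The variance sets of different stages are disjoint. Hence Lemmas 4 and 5(iii) give
$$\sum_sQ_s\le9SD+8\Lambda+16\iota+4\varepsilon^2T\le25H+8\Lambda+4\varepsilon^2T .$$
By Lemma 3 and the Cauchy–Schwarz inequality,
$$R^{explore}(T)\le256S\sum_s\gamma_s\bar N_s\le2^{14}H+2^{13}\sqrt{H\,(25H+8\Lambda+4\varepsilon^2T)} .$$
Finally, $2^{14}\varepsilon\sqrt{HT}\le\varepsilon T+2^{26}H$ because $\varepsilon\le1$. For an absolute constant $C'$, we conclude that
$$R^{explore}(T)\le C'\big(\sqrt{H\Lambda}+H\big)+\varepsilon T. \tag{6}$$

### 5.3 Bound of $R^{bias}(T)$

The vector $\zeta$ is itself an online ridge estimate, fitted to labels of size at most $\varepsilon$. Its predictions on the stored arms are therefore $O(\varepsilon)$ in root mean square. Audits transfer this property to the arms that are not played.

**Lemma 6.** With probability at least $1-\delta/8$, every epoch has at most
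$$\frac{44\,\kappa\,\varepsilon^2|\Psi|}{p\,\gamma^2}$$
distorted rounds, where $\Psi$ is the final mean set of the epoch.

*Proof.* Fix a stage and an epoch index, and let $\zeta_t$ be the value of $\zeta$ at the start of round $t$. Apply Fact 2 to the pairs $(z_\tau,w_\tau\varepsilon_\tau(i_\tau))$, $\tau\in\Psi$, with $\phi=0$. This gives
$$\sum_{\tau\in\Psi}\big(w_\tau\varepsilon_\tau(i_\tau)-\zeta_\tau^\top z_\tau\big)^2\le(1+u)\varepsilon^2|\Psi| .$$
By the triangle inequality and $u\le1/2$,
$$\sum_{\tau\in\Psi}(\zeta_\tau^\top z_\tau)^2\le\big(1+\sqrt{1+u}\big)^2\varepsilon^2|\Psi|\le5\varepsilon^2|\Psi|. \tag{7}$$

If round $t$ is distorted in this epoch, is audited there, and has coin heads, put
$$Y_t=\frac{(\zeta_t^\top x_t)^2}{\max_{i\in I_{t,s}}(\zeta_t^\top x_t(i))^2}\in[0,1].$$
Otherwise put $Y_t=0$. An audited arm is not uncertain, so it has $z_t=x_t$. The denominator exceeds $\gamma^2$, so (7) implies $\sum_tY_t\le5\varepsilon^2|\Psi|/\gamma^2$.

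Condition on the earlier rounds and on the processing of round $t$ by stages $1,\dots,s-1$. This determines whether the round is distorted in the epoch. If it is, (2) shows that the conditional mean of $Y_t$ is at least $p\cdot\frac12\cdot\frac1{2\kappa}$. Let $b$ be the number of distorted rounds. By Fact 1, except with probability $e^{-\iota}$,
$$\frac{pb}{4\kappa}\le\frac{10\,\varepsilon^2|\Psi|}{\gamma^2}+2\iota. \tag{8}$$

It remains to absorb the term $2\iota$, and we may assume $b\ge1$. At any time in the epoch, the Cauchy–Schwarz inequality gives
$$\|\zeta\|_V^2=\sum_\tau w_\tau\varepsilon_\tau(i_\tau)\,z_\tau^\top\zeta\le\varepsilon\sqrt{|\Psi|}\,\|\zeta\|_V,$$
where the sum is over the current mean set. In a distorted round, some arm $x$ therefore satisfies
$$\gamma<|\zeta^\top x|\le\|\zeta\|_V\|x\|_{V^{-1}}\le\varepsilon\sqrt{u|\Psi|}.$$
Thus $\varepsilon^2|\Psi|/\gamma^2>1/u\ge2\iota$, and (8) gives the stated bound. A union bound over at most $S^2$ epochs completes the proof. □

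Assume the events of Lemmas 1, 2, 5 and 6, and fix a stage $s$. No round passes the stage during an epoch with $p=1$. In any other epoch $p=SN/T$, and Lemma 5(ii) gives $|\Psi|\le N+2pm+\iota\le2N+2pm$. Hence
$$|\Psi|/p\le2T/S+2m .$$
There are at most $S$ epochs, and their values of $m$ sum to at most $T$. So the ratios $|\Psi|/p$ sum to at most $4T$. By Lemma 6, at most $176\,\kappa\varepsilon^2T/\gamma_s^2$ rounds pass stage $s$ while distorted.

If $\varepsilon=0$, there are no such rounds. Otherwise let $\Delta=\sqrt{352\kappa}\,\varepsilon$ and separate the rounds according to whether $\gamma_{s_t}\le\Delta$. Since $\sum_{s:\gamma_s>\Delta}\gamma_s^{-1}\le2/\Delta$, Lemma 3 yields
$$R^{bias}(T)\le16\Delta T+16\sum_{s:\gamma_s>\Delta}\frac{176\,\kappa\varepsilon^2T}{\gamma_s}\le32\Delta T\le601\,\varepsilon\sqrt\kappa\,T. \tag{9}$$

### 5.4 Bound of $R^{confident}(T)$

By Lemma 3, $R^{confident}(T)\le16\gamma_{S+1}T\le8$. The events of Lemmas 1, 2, 5 and 6 hold together with probability at least $1-\delta$. Substituting this bound, (6) and (9) into (5) proves Theorem 1. □

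### 5.5 Optimality of the Two Terms

For $\varepsilon=0$, unit-variance Gaussian noise, $K\le2^{d/2}$ and sufficiently large $T$, Li et al. (2019) prove a lower bound of $\Omega(\sqrt{dT\log K\log(T/d)})$. Multiplying their rewards by $\sigma$ gives instances with $\Lambda=\sigma^2T$ and regret $\Omega(\sqrt{d\Lambda\log K})$. The leading term of Corollary 1 is thus optimal up to logarithms, even among algorithms that know the variances.

For the second term, we adapt the hidden-arm construction of Du et al. (2020) and Lattimore et al. (2020). Using the incoherent vectors of DeVore (2007) avoids their loss of $\sqrt{\log K}$.

**Theorem 2.** Fix $d$, $K$ and $G\ge d$. Suppose an algorithm has expected regret at most $G+\rho\varepsilon T$ on all noiseless instances with $L=1$, $M=\sqrt d$ and $T\le d^2$. Let $m=2\lceil8G/d\rceil$ and $y=\sqrt{\min\{d,K/m\}}$. If $y\ge2m$, then $\rho\ge y/16$.

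*Proof.* Choose a prime $q\in(y/2,y]$ and put $n=mq^2$. Then $q^2\le d$ and $n\le\min\{K,q^3\}$. Fix $n$ distinct polynomials of degree at most two over $\mathbb F_q$. For each such $f$, let $a_f\in\mathbb R^{q^2}$ be the indicator of its graph divided by $\sqrt q$. These are unit vectors. Two distinct polynomials agree in at most two points, so the pairwise inner products lie in $[0,2/q]$.

Take $J=\lfloor d/q^2\rfloor$ disjoint groups of $q^2$ coordinates and $J$ phases of $n/2$ rounds each. Then $T=Jn/2\in[dm/4,dm/2]$, so $4G\le T\le d^2$. In phase $j$, offer the vectors $a_f$ placed in group $j$, together with $K-n$ zero vectors. Draw $f_1,\dots,f_J$ independently and uniformly from the $n$ polynomials. In phase $j$, arm $f_j$ pays 1 and all other arms pay 0. The vector $\theta$ that equals $a_{f_j}$ on group $j$ has norm $\sqrt J\le\sqrt d$ and satisfies Assumption 2 with $\varepsilon=2/q$.

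Fix the learner's randomness and the earlier phases. Until it finds $f_j$, the learner follows a fixed list of at most $n/2$ arms. With probability at least $1/2$, this list misses $f_j$, and the learner loses 1 in every round of the phase. Hence some instance has expected regret at least $T/2$. It follows that $T/2\le T/4+2\rho T/q$, so $\rho\ge q/8\ge y/16$. □

Suppose $K$ is polynomial in $d$. Theorem 1 with $\delta=1/T$ gives $G=\tilde O(d)$, and for any guarantee of this form $m$ is polylogarithmic in $d$. Our coefficient $O(\sqrt\kappa)$ is then optimal up to an absolute constant when $K\ge md$ and $d$ is large. For $4m^3\le K<md$, it is optimal up to a factor $O(\sqrt m)$.

## 6 CONCLUSION

We gave an algorithm for the MLCB problem that adapts simultaneously to unknown misspecification and to unknown variances that depend on the round and the arm. With high probability, its regret is $\tilde O(\sqrt{d\ell\Lambda}+d\ell)+O(\varepsilon\sqrt\kappa\,T)$. Held-out covariance estimates and the potential $\operatorname{tr}(V^{-1}\hat\Sigma)$ give the variance term. Random audits give the misspecification term.

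Two questions remain open. One is whether the additive term $d\ell$ can be reduced to $d$ while keeping the leading term. The other is whether $\varepsilon$ can be replaced by an average misspecification, as in Foster et al. (2020), without losing variance adaptivity.

## APPENDIX: PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* Let $a=R\sqrt{2\log(2dT)}\ge R$ and $B'=B+a$. Clip each reward to $[-B',B']$, divide it by $B'$, and run Algorithm 1 with $M/B'$ in place of $M$.

Clipping is 1-Lipschitz, so it does not increase any variance. It changes each mean by at most
$$\int_a^\infty2e^{-y^2/(2R^2)}\,dy\le\frac{2R^2}{a}e^{-a^2/(2R^2)}\le\frac R{dT}.$$
The clipped instance therefore satisfies Assumption 2 with $\varepsilon+R/(dT)$ in place of $\varepsilon$. Its regret differs from the original regret by at most $2R/d$. Applying Theorem 1 and multiplying by $B'$ gives
$$R(T)\le C\big(\sqrt{H\Lambda}+B'H\big)+604\,\varepsilon\sqrt\kappa\,T+606R .\qquad\square$$

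*Proof of Corollary 2.* A variable in $[0,1]$ with mean $\mu$ has variance at most $\mu(1-\mu)$, and this function of $\mu$ is 1-Lipschitz on $[0,1]$. Hence $\Lambda\le\Lambda^*+R(T)$. Insert this in Theorem 1, use $C\sqrt{H\,R(T)}\le(R(T)+C^2H)/2$, and rearrange:
$$R(T)\le2C\sqrt{H\Lambda^*}+(2C+C^2)H+1208\,\varepsilon\sqrt\kappa\,T .\qquad\square$$
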